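# Sampling Algorithms for Symmetric Functions: A Square-Root Law for Stopping Early

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampling algorithm that makes $k$ queries in expectation and has error $\delta$ can be restarted so that it always makes $O(k\log(1/\delta))$ queries and has error $O(\delta)$. We show that for symmetric functions only the square root of the logarithmic factor is needed. We work in the model of Bar-Yossef, Kumar, and Sivakumar, where the expected cost is bounded on every input in $A^n$. For $k\ge1$, every finite alphabet, and every symmetric notion of approximation, $O(\min\{k\sqrt{\log(1/\delta)},\,k^2,\,n\})$ queries suffice for error $2\delta$. We construct functions showing that this is tight for all $n\ge 2$, $1\le k\le n$, and $\delta\le1/16$.

We also answer their question of whether their lower bounds on expected query complexity can be multiplied by $\log(1/\delta)$. Under their hypotheses, the Hellinger bound can. The variational bound can be multiplied by $\sqrt{\log(1/\delta)}$, and in general by no more.

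## 1 Introduction

A sampling algorithm may fix its number of queries in advance, or it may watch the data and stop when it has seen enough. Bar-Yossef, Kumar, and Sivakumar [BKS01] study both options for approximating a function $f:A^n\to B$. They relate the worst-case query complexity $R^w$ to the expected query complexity $R^e$ by restarting slow runs, which gives

$$R^w_{\epsilon,3\delta}(f)\le O\big(R^e_{\epsilon,\delta}(f)\log(1/\delta)\big).$$

Because of this loss, their lower bounds on the expected query complexity of symmetric functions do not depend on $\delta$. They ask whether the dependence can be restored.

In this paper we determine how much stopping early can save for symmetric functions. As in [BKS01], both costs are maximized over all inputs in $A^n$, including inputs on which every answer is acceptable. Our upper bounds depend on this convention.

**Main contributions.** Let $f$ be symmetric and let $k=\max\{1,R^e_{\epsilon,\delta}(f)\}$. For $\delta\le1/2$ we prove

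$$R^w_{\epsilon,2\delta}(f)\le O\Big(k\cdot\min\big\{\sqrt{\ln(1/\delta)},\ k,\ \sqrt{|A|}\big\}\Big).$$

This follows from a stronger statement about algorithms. Any algorithm of expected cost $k$ that reads its input in random order can be replaced by one whose cost exceeds $O(kt)$ with probability at most $e^{-t^2}$, for all $t\ge1$. The probability of each output grows by a factor of at most $5/3$.

Restarts guarantee only the tail $e^{-t}$. The improvement comes from recombining the entries read by failed runs. The tail $e^{-t^2}$ is that of the birthday problem, so in this sense waiting for a repeated birthday is the worst case. These results are in Section 4.

**Lower bounds.** In Section 3 we construct, for all $n\ge2$ and $1\le k\le n$, a symmetric function that can be approximated without error at expected cost $O(k)$. For every $\delta\le1/8$, its worst-case query complexity is $\Omega(\min\{k\sqrt{\ln(1/\delta)},k^2,n\})$. The approximation is an ordinary additive one.

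In Section 5 we prove that a symmetric function with minimum Hellinger distance $h\le1/\sqrt2$ satisfies, for $\delta\le1/32$,

$$R^e_{\epsilon,\delta}(f)\ge\Omega\left(\min\left\{\frac{\ln(1/\delta)}{h^2},\ \frac{\sqrt n}{h},\ n\right\}\right).$$

Section 6 uses this bound to answer the question of [BKS01]. It also carries the square-root law over to sequential procedures on independent samples. Section 7 shows that the middle term above is necessary, and that the square-root law fails without symmetry. Section 8 discusses earlier work, and Section 9 lists open problems.

## 2 Preliminaries

In this section we recall the model and collect the tools we need. All constants hidden by $O$, $\Omega$, and $\Theta$ are absolute. Numbered results of [BKS01] refer to its full version.

### 2.1 Approximations and Query Complexity

An approximation for $f:A^n\to B$ assigns to each input $x$ a set $C_{f,\epsilon}(x)\ni f(x)$ of acceptable outputs. In *additive* approximation, this is the open interval of radius $\epsilon$ around $f(x)$. The function is *$\epsilon$-symmetric* if permuting $x$ does not change $C_{f,\epsilon}(x)$. Two inputs are *$\epsilon$-disjoint* if no output is acceptable for both.

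The alphabet $A$ is finite. An algorithm is a randomized decision tree with finitely many possible outputs. It may toss coins of any bias, it never queries a position twice, and it is charged only for queries. It *$(\epsilon,\delta)$-approximates* $f$ if on every input its output is unacceptable with probability less than $\delta$.

The *expected cost* of an algorithm is the maximum, over $x\in A^n$, of its expected number of queries. The optimal expected and worst-case costs of $(\epsilon,\delta)$-approximating $f$ are $R^e_{\epsilon,\delta}(f)$ and $R^w_{\epsilon,\delta}(f)$.

### 2.2 Running an Algorithm on a Multiset

A *$\rho$-sample* of a set or multiset keeps each element independently with probability $\rho$. For $I\subseteq[n]$, let $x_I$ be the multiset of entries of $x$ at the positions in $I$.

Given an algorithm $T$ and a multiset $v$, put the elements of $v$ in uniformly random order and use them as the answers to the successive queries of $T$. Let $T[v]$ be the output, or $\bot$ if $T$ asks more than $|v|$ queries. For $x\in A^n$, let $P_x$ be the distribution of $T[x]$.

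Then $P_x$ is the output distribution of $T$ on a uniformly random permutation of $x$. In particular, if $T$ $(\epsilon,\delta)$-approximates an $\epsilon$-symmetric $f$, then $P_x(C_{f,\epsilon}(x))>1-\delta$. This is the symmetrization of [BKS01, Lemma 4.8].

**Lemma 2.1** *Let $T$ have expected cost at most $k$, and let $z$ be a multiset over $A$ with $|z|\ge n$.*

*(1) If the distribution of $I\subseteq[n]$ is invariant under permutations, then $\Pr(T[x_I]=b)\le P_x(b)$ for all $x\in A^n$ and $b\in B$.*

*(2) If $v$ consists of $t$ draws without replacement from $z$, or of $t$ independent draws from a distribution on $A$, then $\Pr(T[v]=\bot)\le k/(t+1)$.*

*(3) If $v$ is a $\rho$-sample of $z$, then $\Pr(T[v]=\bot)\le k/(n\rho)$.*

*Proof.* For (1), a random ordering of $x_I$ is a prefix, of independent length, of a random ordering of $x$. An output produced on the prefix is also produced on the whole sequence.

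For (2), extend the draws to a sequence of length at least $n$. Its first $n$ terms are exchangeable, so using them as answers is equivalent to running $T$ on a random input. The expected number of queries is thus at most $k$, and Markov's inequality applies.

Part (3) follows from (2) and $E[1/(\mathrm{Bin}(m,\rho)+1)]\le1/((m+1)\rho)$. □

### 2.3 Distances Between Distributions

We write $d$ for variational distance and $h^2(P,Q)=\frac12\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$ for squared Hellinger distance. They satisfy $h^2\le d\le h\sqrt{2-h^2}$. Let $U_x$ be the distribution of a random entry of $x$. The minima of $h(U_x,U_y)$ and $d(U_x,U_y)$ over $\epsilon$-disjoint pairs are $h_\epsilon(f)$ and $d_\epsilon(f)$. Whenever we use them, we assume that such a pair exists.

We write $\mathrm{KL}$ for relative entropy in nats, and $\mathrm{kl}(p\|q)$ for its value on two Bernoulli distributions. We use the chain rule, data processing, Pinsker's inequality $d\le\sqrt{\mathrm{KL}/2}$, and the standard bounds

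$$\frac{(p-q)^2}{2\max\{p,q\}}\le\mathrm{kl}(p\|q)\le\frac{(p-q)^2}{q(1-q)},\tag{1}$$

$$\mathrm{kl}(p\|q)\ge p\ln(1/q)-\ln2.\tag{2}$$

**Proposition 2.2 (Stam [Sta78]; see [JGK24, Eq. (6)])** *For an urn with $N$ balls of at most $c$ colors, the relative entropy of $K$ draws without replacement with respect to $K$ draws with replacement is at most*

$$\frac{(c-1)K(K-1)}{2(N-1)(N-K+1)}.$$

## 3 A Lower Bound via Secret Sharing

In this section we construct functions for which stopping early helps as much as possible. Each entry of the input carries a label and a share of a secret bit, as in Shamir's scheme [Sha79]. Two entries with the same label reveal the bit, while entries with distinct labels reveal nothing.

**Theorem 3.1** *For every $n\ge2$ and $1\le k\le n$, there are an alphabet $A$ and a symmetric function $f:A^n\to\mathbf R$ such that, for additive approximation with $\epsilon=1/2$:*

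*(1) some algorithm of expected cost $O(k)$ never errs;*

*(2) for every $0<\delta\le1/8$,*

$$R^w_{\epsilon,\delta}(f)\ge\Omega\big(\min\{k\sqrt{\ln(1/\delta)},\ k^2,\ n\}\big).$$

*If $k^2>n/2$, one can take $|A|=3n$.*

*Proof.* If $k^2\le n/2$, let $s=\lfloor k^2\rfloor$. Otherwise let $s=n-\min\{\lceil n^2/k^2\rceil,\lfloor n/2\rfloor\}$. Write $n=w_1+\dots+w_s$ with the parts as equal as possible, and put $\Pi=\sum_\ell\binom{w_\ell}2$. In the first case $n^2/(4s)\le\Pi\le n^2/s$. In the second, all $w_\ell\le2$ and $\Pi=n-s$. In both cases,

$$s<n,\qquad s=\Theta(\min\{k^2,n\}),\qquad \Pi=\Theta(n^2/k^2).$$

Let $q$ be the least prime greater than all the $w_\ell$, and set

$$A=\{(\ell,t,\gamma):\ell\in[s],\ t\in[w_\ell],\ \gamma\in\mathbf F_q\}.$$

We call $\ell$ the *label* of the symbol. For $b\in\{0,1\}$, let $H_b$ consist of the inputs that, for some $c\in\mathbf F_q^s$, list in any order the $n$ symbols

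$$(\ell,\ t,\ b+c_\ell t),\qquad \ell\in[s],\ t\in[w_\ell].$$

Some label has two shares, so $H_0\cap H_1=\emptyset$. Define $f=b$ on $H_b$ and $f=1/2$ elsewhere.

*Proof of part (1).* Read the input in random order until a label repeats. This must happen because $s<n$. If the two entries have different values of $t$, and the line through their points $(t,\gamma)$ has constant term $1$, output $3/4$. Otherwise output $1/4$. The answer is acceptable on $H_0$ and $H_1$, and both answers are acceptable elsewhere.

To bound the cost, let $\rho=1/(2\sqrt\Pi)$, so that $w_\ell\rho\le1$ for all $\ell$. On an input with label counts $w'_1,\dots,w'_s$, a $\rho$-sample has no repeated label with probability

$$(1-\rho)^{n-s}\prod_\ell(1-\rho+w'_\ell\rho).$$

By concavity of the logarithm, this is largest when $w'=w$. It is therefore at most

$$\prod_\ell\Big(1-\tbinom{w_\ell}2\rho^2(1-\rho)^{w_\ell-2}\Big)\le e^{-\Pi\rho^2/e}=e^{-1/(4e)}.$$

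Take independent $\rho$-samples until one contains a repeated label. Their expected total size is $O(n\rho)=O(k)$. Listing the new positions of each successive sample in random order generates a uniformly random order of the positions. Hence the algorithm also has expected cost $O(k)$.

*Proof of part (2).* Consider an algorithm with error less than $\delta$ that makes exactly $N$ queries. Clearly $N\ge1$, and we may assume $N\le s/32$. Choose $b$, $c$, and the order of the input uniformly at random.

The pairs $(\ell,t)$ that the algorithm sees form a uniformly random $N$-set. If their labels are distinct, the observed shares are uniform and independent of $b$. No output is acceptable on both $H_0$ and $H_1$. The error is thus at least $p_N/2$, where $p_N$ is the probability that the labels are distinct.

Now take a $\rho$-sample of the pairs with $\rho=8N/n$. Since $w_\ell\le2n/s$, we have $w_\ell\rho\le1/2$. The sample has distinct labels with probability at least

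$$\prod_\ell\Big(1-\tbinom{w_\ell}2\rho^2\Big)\ge e^{-2\Pi\rho^2}.$$

Given this event, the labels are present independently, label $\ell$ with probability $w_\ell\rho/(1-\rho+w_\ell\rho)\ge w_\ell\rho/2$. The size of the sample then has mean at least $4N$ and variance at most its mean. By Chebyshev's inequality, the size is at least $N$ with probability at least $1/2$.

Having distinct labels is preserved under taking subsets, so $p_N\ge\frac12e^{-2\Pi\rho^2}$. It follows that

$$\delta>\tfrac14\exp(-128\,\Pi N^2/n^2).$$

For $\delta\le1/8$, this gives $N=\Omega(k\sqrt{\ln(1/\delta)})$. □

## 4 Upper Bounds for Symmetric Functions

In this section we show that no symmetric function has a larger gap than the one in Theorem 3.1.

**Theorem 4.1 (Main theorem)** *There is an absolute constant $C$ with the following property. Let $T$ be an algorithm on $A^n$ of expected cost at most $k$, where $1\le k\le n$. Then there is an algorithm $T^*$ such that, on every input $x$:*

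*(1) $\Pr(T^*(x)=b)\le\frac53P_x(b)$ for every output $b$;*

*(2) for every $t\ge1$, $T^*$ makes more than $Ckt$ queries with probability at most $e^{-t^2}$;*

*(3) $T^*$ never makes more than $Ck\min\{k,\sqrt{|A|}\}$ queries.*

**Theorem 4.2** *Let $f$ be $\epsilon$-symmetric, let $0<\delta\le1/2$, and let $k=\max\{1,R^e_{\epsilon,\delta}(f)\}$. Then*

$$R^w_{\epsilon,2\delta}(f)\le O\Big(\min\big\{k\sqrt{\ln(1/\delta)},\ k^2,\ k\sqrt{|A|},\ n\big\}\Big).$$

The proof proceeds as follows. We query a pool of $O(kL)$ positions and run $T$ on many random subsamples of the pool, at no further cost. We must show that pools on which almost all these runs fail have probability $e^{-\Omega(L^2)}$.

Suppose such pools were more likely, and condition on drawing one. After some further conditioning, a subsample has nearly independent coordinates (Section 4.2). We can then thin it so that it resembles a sample of a different input (Section 4.3). But $T$ is fast on that input too, which gives a contradiction (Section 4.4).

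Running $T$ many times inflates its error probability. We compensate by using a large pool only after the smaller pools have failed (Section 4.5).

### 4.1 Rounds

Fix $T$ and $k$ as in Theorem 4.1, and put

$$K=\lfloor4k\rfloor,\qquad M=\min\{k,\sqrt{|A|},n/k\}.$$

A *round* is an algorithm that either produces an output or *fails*. It has *weight* $w$ if, on every input $x$, it produces each output $b$ with probability at most $wP_x(b)$.

The *basic round* queries a uniformly random set $I$ of $\min\{K,n\}$ positions and returns $T[x_I]$, failing if this is $\bot$. By Lemma 2.1, it has weight $1$ and fails with probability at most $1/4$. The next lemma gives a round that we use as a last resort.

**Lemma 4.3** *There is a round of weight $2$ that makes at most $32kM$ queries and never fails.*

*Proof.* Let $N=\min\{2K^2,\lceil4K\sqrt{|A|}\rceil\}$. If $N\ge n$, read the whole input and return $T[x]$. Otherwise query a uniformly random $N$-set $S$. Evaluate $T[x_I]$ on independent uniformly random $K$-subsets $I\subseteq S$ until an output appears. In either case the cost is $\min\{N,n\}\le32kM$.

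For every $S$, the variational distance between $K$ draws from $x_S$ with and without replacement is at most $1/4$. If $N=2K^2$, this holds because a position repeats with probability at most $K^2/(2N)$. If $N\ge4K\sqrt{|A|}$, Proposition 2.2 bounds the relative entropy by $1/18$, and Pinsker's inequality applies.

By Lemma 2.1(2), each trial therefore succeeds with probability at least $1/2$, given any $S$. So the round outputs $b$ with at most twice the probability that a single trial does. Lemma 2.1(1) bounds this by $2P_x(b)$. □

### 4.2 Conditioning Yields Near Independence

We will represent a pool by a Boolean matrix whose rows are samples. The following lemma adapts the conditioning argument used in information-theoretic proofs of de Finetti theorems (see [BGK23]).

Let $X$ be a random $L\times n$ Boolean matrix with rows $X_1,\dots,X_L$, and let $0<r<1$. For $0\le j<L$, define $F_j=(X_1,\dots,X_j)$ and $\pi_{j,i}=\Pr(X_{j+1,i}=1\mid F_j)$. Set

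$$\Delta_j=\sum_i\mathrm{kl}(\pi_{j,i}\|r),\qquad \Gamma_j=\mathrm{KL}\Big(\mathrm{law}(X_{j+1}\mid F_j)\ \Big\|\ \bigotimes_i\mathrm{Ber}(\pi_{j,i})\Big).$$

Both are functions of $F_j$. The first measures the bias of the next row, and the second measures the dependence among its entries.

**Lemma 4.4** *Let $L\ge2$ be even. Suppose that the distribution of $X$ is invariant under permuting the entries of any single column. Suppose also that its relative entropy with respect to independent $\mathrm{Ber}(r)$ entries is at most $\Lambda$. Then some $j<L/2$ satisfies*

$$E\Delta_j\le\frac{2\Lambda}L,\qquad E\Gamma_j\le\frac{4\Lambda}{L^2}.$$

*Proof.* The chain rule gives $\sum_{j=0}^{L-1}E(\Delta_j+\Gamma_j)\le\Lambda$. By the column symmetry, $\pi_{j,i}=\Pr(X_{L,i}=1\mid F_j)$. Hence for $j\le L-2$, with $\mathrm I$ denoting mutual information,

$$\begin{aligned}
E\Delta_{j+1}-E\Delta_j&=\sum_i\mathrm I(X_{L,i};X_{j+1}\mid F_j)\\
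&\ge\sum_i\mathrm I(X_{L,i};X_{j+1,1},\dots,X_{j+1,i-1}\mid F_j)\\
&=\sum_i\mathrm I(X_{j+1,i};X_{j+1,1},\dots,X_{j+1,i-1}\mid F_j)\ =\ E\Gamma_j.
\end{aligned}$$

The third line swaps entries $j+1$ and $L$ of column $i$.

In particular, $E\Delta_j$ is nondecreasing in $j$, so $E\Delta_j\le2\Lambda/L$ for all $j\le L/2$. Summing the displayed inequality gives $\sum_{j<L/2}E\Gamma_j\le2\Lambda/L$. One of these $L/2$ terms is at most $4\Lambda/L^2$. □

### 4.3 Near Independence Implies Halting

For the rest of Section 4, let $\rho=8k/n$ and $r=8\rho=64k/n$. The next lemma is where we use the cost of $T$ on inputs other than $x$.

**Lemma 4.5** *Assume $r\le1/2$. Let $S\subseteq[n]$ be a random set, and let $\pi_i=\Pr(i\in S)$. Suppose that*

$$\Delta:=\sum_i\mathrm{kl}(\pi_i\|r)\le\min\Big\{\frac{nr}{16},\frac1{2r}\Big\},\qquad \mathrm{KL}\Big(\mathrm{law}(S)\ \Big\|\ \bigotimes_i\mathrm{Ber}(\pi_i)\Big)\le\frac18.$$

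*Let $S_0$ be a $\frac18$-sample of $S$. Then for every $x\in A^n$,*

$$\Pr(T[x_{S_0}]\ne\bot)\ge\tfrac14e^{-14\Delta}.$$

*Proof.* Let $D=\{i:\pi_i<r/2\}$ and $m=|D|$. By (1), each $i\in D$ contributes at least $r/8$ to $\Delta$. Thus $m\le8\Delta/r\le n/2$. Choose $J\subseteq[n]\setminus D$ of size $m$. Form a multiset $z$ from $x$ by deleting the entries in $D$ and duplicating the entries in $J$. Then $|z|=n$.

Define $\sigma_i=0$ on $D$, $\sigma_i=2\rho-\rho^2$ on $J$, and $\sigma_i=\rho$ elsewhere. Let $I$ contain each $i$ independently with probability $\sigma_i$. We can couple $x_I$ with a $\rho$-sample of $z$ so that they agree unless both copies of some duplicated entry are sampled. That event has probability at most $m\rho^2\le\Delta r/8\le1/16$. By Lemma 2.1(3),

$$\Pr(T[x_I]=\bot)\le\tfrac18+\tfrac1{16}.$$

Next define $u_i=0$ on $D$ and $u_i=\sigma_i/\pi_i\le1/2$ elsewhere. Obtain $S_1$ from $S$ by keeping each $i\in S$ independently with probability $u_i$. If the coordinates of $S$ were independent, $S_1$ would be distributed as $I$. By Pinsker's inequality, $S_1$ is therefore within variational distance $1/4$ of $I$, and so

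$$\Pr(T[x_{S_1}]\ne\bot)\ge\tfrac12.\tag{3}$$

It remains to compare $S_1$ with $S_0$. By the chain rule and (1),

$$\mathrm{KL}\big((S,S_1)\,\|\,(S,S_0)\big)=\sum_i\pi_i\,\mathrm{kl}(u_i\|\tfrac18)\le\frac17\sum_i\pi_i(8u_i-1)^2.$$

A position in $D$ contributes at most $r/14$ to the right side. A position outside $D$ contributes $(8\sigma_i-\pi_i)^2/(7\pi_i)$, and for such a position (1) gives $(r-\pi_i)^2/\pi_i\le4\,\mathrm{kl}(\pi_i\|r)$. There are two cases.

- If $i\notin J$, then $8\sigma_i=r$. The contribution is at most $\frac47\mathrm{kl}(\pi_i\|r)$.
- If $i\in J$, then $(8\sigma_i-\pi_i)^2\le2(r-\pi_i)^2+2r^2$. The contribution is at most $\frac87\mathrm{kl}(\pi_i\|r)+\frac47r$.

The total is at most $\frac87\Delta+\frac9{14}mr\le7\Delta$. Data processing, (2), and (3) now give

$$7\Delta\ge\frac12\ln\frac1{\Pr(T[x_{S_0}]\ne\bot)}-\ln2,$$

which is the claim. □

### 4.4 The Resampling Round

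**Lemma 4.6** *For every even $L$ with $2\le L\le M/64$, there is a round of weight $e^{3L}$ that makes at most $128kL$ queries and fails with probability at most $3e^{-L^2/100}$.*

*Proof.* The hypothesis gives $L\le k$ and $Lr\le1$. The round is as follows.

1. Draw an $L\times n$ matrix $X$ of independent $\mathrm{Ber}(r)$ entries. Let $Y_i$ be the sum of column $i$.
2. If $\sum_iY_i>128kL$, fail. Otherwise query every position $i$ with $Y_i>0$.
3. Perform $W=\lfloor e^{3L}\rfloor$ trials, independently given $Y$. Each trial includes every $i$ in a set $I$ independently with probability $Y_i/(8L)$, and evaluates $T[x_I]$.
4. Return the first result other than $\bot$. If there is none, fail.

Averaged over $Y$, and ignoring the cutoff in step 2, the set $I$ in each trial is a $\rho$-sample of $[n]$. Lemma 2.1(1) and a union bound give weight $W$.

Fix $x$. Let $\alpha(Y)$ be the probability that a trial succeeds given $Y$, and let $\alpha_0=e^{-L}/12$. We claim that

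$$\Pr(\alpha(Y)<\alpha_0)\le e^{-L^2/100}.\tag{4}$$

Suppose not, and condition $X$ on the event $\alpha(Y)<\alpha_0$. The conditional distribution has relative entropy at most $L^2/100$ with respect to the original one. It is invariant under permutations within each column, because the event depends only on $Y$. Lemma 4.4 gives an index $j$ with

$$E\Delta_j\le L/50,\qquad E\Gamma_j\le1/25.$$

Let $S$ be the set indicated by row $j+1$, and let $S_0$ be a $\frac18$-sample of $S$. Given $Y$, the ones in each column are placed uniformly, independently across columns. So, given $Y$, the set $S_0$ is distributed as the set $I$ of a trial. Consequently $p(F_j):=\Pr(T[x_{S_0}]\ne\bot\mid F_j)$ has mean $E\alpha(Y)<\alpha_0$.

The nonnegative variable $50\Delta_j/L+25\Gamma_j+p(F_j)/\alpha_0$ has mean at most $3$. Hence some value of $F_j$ satisfies

$$\Delta_j\le\frac{3L}{50},\qquad\Gamma_j\le\frac3{25}<\frac18,\qquad p(F_j)\le3\alpha_0=\frac{e^{-L}}4.$$

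Condition on this value. Lemma 4.5 applies, since $nr/16=4k\ge L$ and $1/(2r)\ge L/2$. It gives $p(F_j)\ge\frac14e^{-0.84L}$, a contradiction. This proves (4).

Return to the unconditioned matrix. The sum $\sum_iY_i$ is binomial with mean $64kL$, so step 2 fails with probability at most $e^{-64kL/3}\le e^{-L^2/100}$. If $\alpha(Y)\ge\alpha_0$, all trials fail with probability at most $e^{-\alpha_0W}\le e^{-L^2/6}$. Adding these two bounds to (4) proves the lemma. □

### 4.5 The Upper Bound

We now combine the three kinds of rounds.

*Proof of Theorem 4.1.* Let $s^*$ be the least integer $s\ge1$ with $2^s>M/64$. For $1\le s<s^*$, let *stage $s$* be the round of Lemma 4.6 with $L=2^s$. Let stage $s^*$ be the round of Lemma 4.3. In all cases, stage $s$ makes at most $2048k2^s$ queries, has weight $e^{3\cdot2^s}$, and fails with probability at most $3e^{-4^s/100}$.

Choose an absolute constant $\ell_0$ such that

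$$4^{-\ell_0}\sum_{s\ge1}3\exp\big(3\cdot2^s-4^{s-1}/100\big)\le\tfrac13.$$

This is possible because the series converges. The algorithm $T^*$ runs $\ell_0$ basic rounds and then stages $1,\dots,s^*$, all with independent coins. It stops at the first output.

The basic rounds output $b$ with total probability at most $(1+\frac14+\frac1{16}+\cdots)P_x(b)=\frac43P_x(b)$. Stage $s$ is reached with probability at most $4^{-\ell_0}\cdot3e^{-4^{s-1}/100}$. By the choice of $\ell_0$, the stages add at most $\frac13P_x(b)$. This proves (1).

The cost up to the end of stage $s$ is $O(k2^s)$. Since $2^{s^*}\le2M$ and stage $s^*$ never fails, (3) follows.

For (2), take the least $s$ with $2^s\ge20t$. If $s\ge s^*$, the cost is always $O(kt)$. Otherwise the cost is $O(kt)$ unless stage $s$ fails, which has probability at most $3e^{-4t^2}\le e^{-t^2}$. □

*Proof of Theorem 4.2.* Take an algorithm $T$ of expected cost at most $\min\{2k,n\}$ that $(\epsilon,\delta)$-approximates $f$. Stop $T^*$, with an arbitrary answer, if it is about to exceed the bound of Theorem 4.1(2) for $t=\sqrt{\ln(3/\delta)}$. The error is less than $\frac53\delta+\frac13\delta=2\delta$. The cost is bounded by this cutoff, by Theorem 4.1(3), and by $n$. □

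## 5 A Lower Bound on the Expected Query Complexity

In this section we bound the expected query complexity directly. Following an idea of Hoeffding [Hoe60], we measure the cost on a third input lying between two disjoint ones. The difficulty is that this input must have integer multiplicities.

**Theorem 5.1** *Let $f$ be $\epsilon$-symmetric, and suppose $h=h_\epsilon(f)$ satisfies $h^2\le1/2$. For every $0<\delta\le1/32$,*

$$R^e_{\epsilon,\delta}(f)\ge\Omega\left(\min\left\{\frac{\ln(1/\delta)}{h^2},\ \frac{\sqrt n}h,\ n\right\}\right).$$

Let $x,y$ be $\epsilon$-disjoint inputs at Hellinger distance $h$. Write $x(a)$ for the multiplicity of $a$ in $x$, and set

$$\eta=\sum_a\big(\sqrt{x(a)}-\sqrt{y(a)}\big)^2=2nh^2.$$

**Lemma 5.2** *There is a multiset $z$ with $|z|\ge n$ such that, for both $v=x$ and $v=y$, we have $z(a)\le16v(a)$ for all $a$ and*

$$\sum_{a:v(a)>0}\frac{(z(a)-v(a))^2}{v(a)}\le180\eta.$$

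*Proof.* Let $\lambda_a$ and $\mu_a$ be the smaller and the larger of $x(a),y(a)$, and let $\eta_a=(\sqrt{\mu_a}-\sqrt{\lambda_a})^2$. Put $u_a=\mu_a$ if $\mu_a\le2\lambda_a$, and $u_a=\lambda_a$ otherwise. Then $\lambda_a\le u_a\le2\lambda_a$. In both cases, $(u_a-v(a))^2\le6\eta_av(a)$.

If $\mu_a>2\lambda_a$, then $\mu_a-\lambda_a\le6\eta_a$. Hence $\sum_au_a\ge\sum_a\mu_a-6\eta\ge n-6\eta$. Moreover, $h^2\le1/2$ implies $d(U_x,U_y)\le\sqrt3/2$, so $\sum_au_a\ge\sum_a\lambda_a\ge n/8$.

We can therefore choose integers $0\le g_a\le7u_a$ with sum $\max\{0,n-\sum_au_a\}\le6\eta$. Set $z(a)=u_a+g_a\le16\lambda_a$. Since $g_a^2\le14g_av(a)$, the sum in the statement is at most $2(6\eta+84\eta)$. □

A sample of $z$ may contain more copies of a symbol than $x$ has. The next lemma discards such samples and bounds the remaining relative entropy.

**Lemma 5.3** *Let $v\ge1$ and $0\le z\le16v$ be integers, and let $0<\rho\le1/200$. There is a distribution $Q$ such that*

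$$d(Q,\mathrm{Bin}(z,\rho))=O\Big(\frac{\rho^2(z-v)^2}v\Big),\qquad \mathrm{KL}(Q\|\mathrm{Bin}(v,\rho))=O\Big(\frac{\rho(z-v)^2}v\Big).$$

*Proof.* Let $\phi(j)$ be the ratio of the probabilities of $j$ under $\mathrm{Bin}(z,\rho)$ and $\mathrm{Bin}(v,\rho)$.

If $z\le v$, take $Q=\mathrm{Bin}(z,\rho)$. Here $\phi(j)=\prod_{s=z+1}^v\frac{s-j}{s(1-\rho)}$. The inequality $\ln u\le u-1$ gives

$$E_Q\ln\phi\le\sum_{s=z+1}^v\frac{\rho(s-z)}{s(1-\rho)}\le\frac{2\rho(v-z)^2}v.$$

If $z>v$, let $Q$ be $\mathrm{Bin}(z,\rho)$ conditioned on being at most $(v+1)/2$. The least integer $j_0>(v+1)/2$ satisfies $j_0\ge2$ and $z\le32j_0$. The excluded probability $\beta$ thus satisfies

$$\beta\le\binom z{j_0}\rho^{j_0}\le(100\rho)^{j_0}\le(100\rho)^2\,2^{2-j_0}.$$

So $\beta\le1/4$ and $\beta=O(\rho^2/v)$, which proves the first bound.

On the support of $Q$ we have $\phi(j)=\prod_{s=v+1}^z\frac{s(1-\rho)}{s-j}$, and in each factor $s-j\ge s/2$. Therefore

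$$\ln\phi(j)\le\sum_{s=v+1}^z\frac{j-\rho s}{s-j}=\sum_{s=v+1}^z\left(\frac{j-\rho s}{(1-\rho)s}+\frac{(j-\rho s)^2}{(1-\rho)s(s-j)}\right).$$

Under $Q$, the mean of $j$ is at most $\rho z$, and the mean of $(j-\rho s)^2$ is at most $\frac43(\rho z+\rho^2(z-v)^2)$. Since $1\le z-v\le15v$, each of the $z-v$ summands has mean at most $O(\rho(z-v)/v)$. The relative entropy is $E_Q\ln\phi-\ln(1-\beta)$, and the second bound follows. □

*Proof of Theorem 5.1.* Let $T$ $(\epsilon,\delta)$-approximate $f$ with expected cost $k$. Since $x$ and $y$ are disjoint, $k>0$. Put $\rho=100k/n$. If $\rho>1/200$, then $k=\Omega(n)$. If $\rho^2\eta$ exceeds a sufficiently small absolute constant, then $k=\Omega(\sqrt n/h)$. Assume that neither holds.

Take $z$ from Lemma 5.2. By Lemma 2.1(3), $T$ produces an output on a $\rho$-sample of $z$ with probability at least $0.99$. Every output is unacceptable for $x$ or for $y$. Without loss of generality, it produces an output unacceptable for $x$ with probability at least $0.49$.

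The multiplicities in this sample are independent, with distributions $\mathrm{Bin}(z(a),\rho)$. For each $a$ with $x(a)>0$, replace this distribution by the one from Lemma 5.3 with $v=x(a)$. For all other symbols, $z(a)=0$.

The replacement has variational distance $O(\rho^2\eta)\le0.01$, so an output unacceptable for $x$ still has probability at least $0.48$. On a $\rho$-sample of $x$ it has probability less than $\delta$, by Lemma 2.1(1). The relative entropy between these two distributions of multiplicities is $O(\rho\eta)=O(kh^2)$. By (2), it is also at least

$$0.48\ln(1/\delta)-\ln2\ge\tfrac14\ln(1/\delta).$$

Hence $k=\Omega(\ln(1/\delta)/h^2)$. □

## 6 Applications

### 6.1 The Missing Confidence Factor

For an $\epsilon$-symmetric $f$ and $\delta<1/576$, Theorem 4.5 of [BKS01] considers two sets of hypotheses:

- **(H1)** $\delta>\frac1{6n}$, $\ R^w_{\epsilon,3\delta}(f)\le\sqrt{6\delta n}$, and $h_\epsilon(f)\le\frac12$.
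- **(H2)** $\delta>\frac2{3n}$, $\ R^w_{\epsilon,3\delta}(f)\le\frac n2-\sqrt{\frac n{6\delta}}$, and $d_\epsilon(f)\le\frac12$.

It bounds $R^e_{\epsilon,\delta}(f)$ from below by $\Omega(1/h_\epsilon^2(f))$ under (H1), and by $\Omega(1/d_\epsilon(f))$ under (H2). Section 8 of that paper asks for an additional factor of $\log(1/\delta)$.

**Theorem 6.1** *Let $f$ be $\epsilon$-symmetric and let $0<\delta<1/576$.*

*(1) Under (H1), $R^e_{\epsilon,\delta}(f)\ge\Omega(\ln(1/\delta)/h^2_\epsilon(f))$.*

*(2) Under (H2), $R^e_{\epsilon,\delta}(f)\ge\Omega(\sqrt{\ln(1/\delta)}/d_\epsilon(f))$.*

*Proof.* Write $h=h_\epsilon(f)$, $d=d_\epsilon(f)$, and $\Lambda=\ln(1/\delta)$. Note that $\ln\frac1{24\delta}\ge\Lambda/2$.

Under (H1), Theorem 4.4(1) of [BKS01] gives $R^w_{\epsilon,3\delta}(f)\ge\frac1{4h^2}\ln\frac1{24\delta}$. Thus $\Lambda/h^2\le8\sqrt{6\delta n}\le\sqrt n$, and the first term in Theorem 5.1 is the smallest.

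Under (H2), Theorem 4.4(2) of [BKS01] gives $R^w_{\epsilon,3\delta}(f)\ge\frac1{8d}\ln\frac1{24\delta}$. Thus $n\ge\Lambda/(8d)$. Since $h^2\le d\le1/2$, Theorem 5.1 applies, and each of its three terms is $\Omega(\sqrt\Lambda/d)$. □

Corollary 7.2 below shows that the square root in part (2) cannot be removed.

### 6.2 Sequential Procedures on Independent Samples

Consider a statistical problem that assigns a set of acceptable answers to each distribution $Q$ on $A$. A test between two composite hypotheses is an example: outside the hypotheses, both answers are acceptable.

**Theorem 6.2** *Let $k\ge1$ and $0<\delta\le1/12$. Suppose a sequential procedure with finitely many possible answers has error at most $\delta$ and expected sample size at most $k$ under every distribution on a finite set $A$. Then some procedure with a fixed sample size of*

$$O\big(k\min\{\sqrt{\ln(1/\delta)},\ k\}\big)$$

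*has error at most $3\delta$. For all such $k$ and $\delta$, there is a test between two composite hypotheses that has such a sequential procedure with expected sample size $O(k)$, and for which this fixed sample size is necessary up to a constant factor.*

*Proof.* Define an algorithm $T$ on $A^n$ that runs the procedure on the entries at independent uniformly random positions. Its expected cost is at most $k$.

Draw $x$ from $Q^n$. The run of $T$ can be coupled with a run of the procedure under $Q$ so that they agree unless a position repeats. For every $t$, a repeat occurs with probability at most $k/t+t^2/n$. Choose $t$, and then $n\ge k$, to make this at most $\delta/2$. The choice does not depend on $Q$.

Truncate $T^*$ as in Theorem 4.2. Since $Q^n$ is invariant under permutations, its error is at most $\frac53\cdot\frac32\delta+\frac13\delta<3\delta$. The answers to its queries are independent samples from $Q$, so this gives the required procedure.

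For the lower bound, use the classes $H_0,H_1$ of Section 3 with $s=\lfloor k^2\rfloor$ labels and $w=\lceil1/\delta\rceil$ shares per label. Hypothesis $b$ is $\{U_x:x\in H_b\}$. By the birthday bound, a label repeats after $O(\sqrt s)$ samples in expectation under every distribution. Under either hypothesis, the first repeat reveals $b$ unless it repeats the same share, which has probability $1/w\le\delta$.

On the other hand, $N\le s/2$ samples have distinct labels with probability $\prod_{j<N}(1-j/s)\ge e^{-N^2/s}$. For random $b$ and $c$ they then reveal nothing about $b$. So error $3\delta$ requires $N>s/2$ or $N^2\ge s\ln\frac1{6\delta}$. □

## 7 Tightness of the Bounds

Theorems 3.1 and 4.2 match in their dependence on $n$, $k$, and $\delta$, for $\delta\le1/16$. Taking $k=\sqrt n$ and $\delta=e^{-n}$ shows that the factor $\sqrt{|A|}$ is attained as well. We next show that Theorem 5.1 is tight.

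**Proposition 7.1** *For all integers $1\le m\le n/2$, there is a symmetric function $f$ with the following properties for additive approximation with $\epsilon=1/2$. It has $h_\epsilon^2(f)=d_\epsilon(f)=m/n$, and for every $0<\delta<1$,*

$$R^w_{\epsilon,\delta}(f)\le\Big\lceil\frac nm\ln\frac1\delta\Big\rceil,\qquad R^e_{\epsilon,\delta}(f)\le O\Big(\frac n{\sqrt m}\Big).$$

*Proof.* Let $A=[n+m]$, $x=(1,\dots,n)$, and $y=(1,\dots,n-m,n+1,\dots,n+m)$. Let $f$ be $0$ on the permutations of $x$, $1$ on the permutations of $y$, and $1/2$ elsewhere. Every disjoint pair consists of a permutation of $x$ and a permutation of $y$, which gives the stated distances.

Read the input in random order until a symbol repeats or a symbol larger than $n-m$ appears. Output $3/4$ if the last symbol exceeds $n$, and $1/4$ otherwise. This algorithm always stops and never errs. If we truncate it after $N$ queries with the answer $1/4$, its error is at most $(1-m/n)^N$. This gives the first bound.

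For the second bound, consider any input. Either at least $m/2$ entries exceed $n-m$, or more than $n-m/2$ entries take at most $n-m$ values. In the latter case there are at least $m/4$ disjoint pairs of equal entries. In both cases, a $(1/\sqrt m)$-sample meets the stopping condition with probability at least $1-e^{-1/4}$. As in Theorem 3.1, the expected cost is $O(n/\sqrt m)$. □

Here $n/\sqrt m=\sqrt n/h_\epsilon(f)$, which is the middle term of Theorem 5.1.

**Corollary 7.2** *For every $0<\delta<1/576$ and all sufficiently large $n$, some symmetric function satisfies (H2) and has*

$$R^e_{\epsilon,\delta}(f)\le O\big(\sqrt{\ln(1/\delta)}/d_\epsilon(f)\big).$$

*Proof.* Take $m=\lceil4\ln(1/\delta)\rceil$ in Proposition 7.1. Then $R^w_{\epsilon,3\delta}(f)\le n/4+1$, so (H2) holds for large $n$. Also, $n/\sqrt m=\sqrt m/d_\epsilon(f)$. □

Finally, both assumptions behind Theorem 4.2 are needed.

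*The cost must be bounded on all inputs.* Take $m=n/2$ in Proposition 7.1. On the permutations of $x$ and $y$, the algorithm makes at most two queries in expectation. Yet for large $n$, Theorem 5.1 gives a worst-case complexity of $\Omega(\ln(1/\delta))$.

*The function must be symmetric.* We use a search problem of Lovász, Naor, Newman, and Wigderson [LNNW95]: given an assignment, find a falsified clause of a fixed 3-CNF. Take a random formula with a large constant number of clauses per variable. With high probability every assignment falsifies a constant fraction of the clauses, so $O(1)$ expected queries suffice without error. With high probability, deterministic trees also need depth $\Omega(n)$, because every resolution refutation has exponential size [CS88].

A deterministic tree of smaller depth $N$ errs on some input. It then errs on every input that agrees with this one on the queried variables and on the output clause. These form at least a $2^{-N-3}$ fraction of all inputs. So for large $n$, error $\delta$ requires $\log_2(1/\delta)-3$ queries in the worst case.

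## 8 Related Work

The closest work is [BKS01]. Its Proposition 4.17 gives the conversion with the factor $\log(1/\delta)$, which is the best bound we know of that applies to all symmetric approximations. Restart strategies in general were studied by Luby, Sinclair, and Zuckerman [LSZ93].

Lower bounds on expected sample size with a factor $\log(1/\delta)$ are classical when stated in terms of relative entropy [Sie85]. Bar-Yossef's thesis [Bar02] develops such bounds for sampling algorithms. They give nothing for a pair whose relative entropy is infinite in both directions, as in Proposition 7.1.

Minimizing the maximum expected sample size is the Kiefer–Weiss problem [KW57]. Hoeffding [Hoe60] bounds the expected sample size under a third distribution, and Theorem 5.1 adapts his idea to finite populations, where the term $\sqrt n/h$ appears. Fauß and Poor [FP20] and Fauß, Poor, and Zoubir [FPZ26] study a nonparametric variant for two given hypotheses.

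For identity and closeness testing, Fawzi, Flammarion, Garivier, and Oufkir [FFGO22] show that sequential algorithms improve the worst-case number of samples by at most a constant factor. For identity testing, Diakonikolas, Gouleakis, Peebles, and Price [DGPP18] obtain a $\sqrt{\log(1/\delta)}$ dependence on the confidence in the term that grows with the alphabet. These results concern particular problems. Theorem 6.2 determines the largest saving over all problems, when the expected sample size is bounded under every distribution.

Our proofs use several known ideas. Averaging over subsamples is the idea behind U-statistics [Hoe63]. Conditioning to reduce dependence appears in correlation rounding [RT12] and in de Finetti theorems [BH17, BGK23]. Lemma 4.3 rests on the comparison between sampling with and without replacement [Sta78, DF80]. Discarding the depleted positions in Lemma 4.5 resembles the container method [BMS15, ST15].

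## 9 Discussion and Open Problems

We showed that the factor $\sqrt{|A|}$ in Theorem 4.2 is attained only when $|A|$, $n$, and $k^2$ have the same order. We do not know the right dependence on $|A|$ when $n$ is much larger, or for independent samples.

Our simulation uses the full symmetric group, since it combines arbitrary entries from different runs. It would be interesting to know which smaller groups, such as the symmetries of graph properties, allow any improvement over restarts.

Finally, our constants are large, and the round of Lemma 4.6 may run the original algorithm $e^{3L}$ times. We do not know whether polynomially many runs can achieve the same failure probability.
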